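\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumerate}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\title{Stabilizing best-response algorithms for mixed-integer Nash equilibrium problems with linear prices: sharp thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study mixed-integer Nash equilibrium problems (MI-NEPs) whose relaxed best-response (BR) map is a contraction with modulus $\alpha$. Such problems may have no solution or several, and BR algorithms may cycle. We ask when fixed linear prices can make any prescribed feasible point the limit of every Jacobi/Gauss-Seidel BR sequence. For diagonally dominant problems with box constraints, the sharp threshold is $\alpha=1$ if all variables are integer, and $\alpha=1/\sqrt2$ if some are continuous. Below the same thresholds, an unconstrained problem can be made globally convergent without prices, by translating the integer grid. For contractions in the Euclidean block norm the threshold drops to $1/2$. For 2-groups partitionable problems we also give a spectral criterion that does not depend on the granularity of the variables and is sharp for bipartite interactions.
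\end{abstract}

\section{Introduction}

When non-cooperative agents decide on indivisible quantities, repeated best responses are the simplest way to look for an equilibrium. Integrality can defeat this procedure even if it converges linearly on the continuous relaxation. An operator who oversees the agents usually cannot dictate how or when they react, but can charge each of them a price per unit. The work closest to this situation falls into three groups.
\begin{itemize}
\item BR algorithms under contraction. Fabiani and Sagratella \cite{FS} proved that BR sequences approach a bounded region containing all equilibria. They showed that a sequence may cycle around a unique equilibrium for $\alpha$ just above $1/2$, and that equilibria may not exist for arbitrarily small $\alpha$. Their experiments report failure rates between $31\%$ and $60\%$. Sankaranarayanan \cite{San} proved related trapping results for quadratic games on lattices.
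\item BR algorithms under further structure. Equilibria can be computed for potential problems \cite{Sag17} and for 2-groups partitionable ones \cite{Sag16}, and random restarts find an equilibrium whenever one is reachable \cite{Lee}. These results neither select the limit nor make it unique.
\item Unique implementation. A designer who may alter individual payoff entries can make a target dominant \cite{MT,Han}. Divide-and-conquer contracts \cite{Segal,Winter,Chan} rank the agents and win them over one at a time. There, the decision is binary or the payment can be tied to the prescribed action.
\end{itemize}
A linear price is a much weaker instrument. It leaves the Jacobian of the game unchanged, and whatever it does to discourage deviations above an interior target also encourages deviations below it. We ask whether linear prices can nevertheless remove all cycles and all unwanted equilibria from the contractive problems of \cite{FS}. To our knowledge this question has not been considered. Our contributions are the following.
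\begin{itemize}
\item For diagonally dominant problems, every feasible point can be made globally attracting if $\alpha<1$ in the integer case, and if $\alpha<1/\sqrt2$ in the mixed-integer case -- see Theorem~\ref{th:main}. Both constants are sharp. The costs need not be quadratic or separable, and the interactions may have any signs. The proof takes the idea of ranking from \cite{Segal,Winter} and that of nested boxes from \cite{BT}. Its new step is to use opposite rankings on the two sides of the target.
\item In unconstrained problems, a translation of the grid can replace the prices, at the cost of not choosing the limit. The translation is the fixed point of an explicit contraction.
\item If dominance holds only with weights, the threshold $1$ fails even for integer problems. For 2-groups partitionable problems we prove a criterion that is independent of the weights. It gives the sharp threshold $1/\sqrt2$ for bipartite interactions, and the bound $2/3$ in general -- see Theorem~\ref{th:weights}.
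\item For the Euclidean block norm, the elementary bound $1/2$ cannot be improved by any choice of prices -- see Theorem~\ref{th:euclid}.
\item We give closed-form prices for quadratic costs, and determine how many different price corrections are needed -- see Section~\ref{sec:usage}.
\end{itemize}

\section{Problem definition and standing assumptions}

There are $N\ge2$ players and $n$ scalar variables $x_1,\dots,x_n$. Variable $i$ belongs to player $\nu(i)$. We write $x^\nu$ for the variables of player $\nu$ and $x^{-\nu}$ for the remaining ones. Given a closed box $X=\prod_iX_i$, possibly unbounded, and $1\le m\le n$, let $\Omega_i\triangleq X_i\cap\Z$ for $i\le m$ and $\Omega_i\triangleq X_i$ for $i>m$. We suppose that $\Omega\triangleq\prod_i\Omega_i$ is nonempty. For a price vector $p\in\R^n$, the MI-NEP is
\begin{equation}\label{eq:game}
\forall\nu:\qquad \min_{x^\nu}\ \theta_\nu(x^\nu,x^{-\nu})+(p^\nu)^\top x^\nu\quad\text{s.t. } x_i\in\Omega_i\ \text{ whenever }\nu(i)=\nu .
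\end{equation}
Throughout, $\theta_\nu\in C^2(\R^n)$ and $\nabla^2_{x^\nu x^\nu}\theta_\nu\succeq\sigma I$ for some $\sigma>0$. Each problem in \eqref{eq:game} therefore has solutions, which are the BRs of player $\nu$. An equilibrium is a point of $\Omega$ at which every player uses a BR. We set $F_i\triangleq\partial_i\theta_{\nu(i)}$.

We consider the Jacobi-type method of \cite[Algorithm 1]{FS}. Starting from $x^0\in\Omega$, at iteration $k$ the players in some set $\mathcal J^k$ switch to arbitrary BRs to $x^k$, and the others do not move. If every player is selected infinitely often, we call $\{x^k\}$ a \emph{BR sequence}. A \emph{round} is a block of consecutive iterations in which every player is selected.

\begin{definition}
A price vector $p$ \emph{stabilizes} $z\in\Omega$ if every BR sequence of \eqref{eq:game} converges to $z$. The MI-NEP is \emph{stabilizable} if every $z\in\Omega$ is stabilized by some $p$. \hfill$\square$
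\end{definition}

If $p$ stabilizes $z$, then $z$ is the unique equilibrium of \eqref{eq:game}. Indeed, the optimality of the BRs passes to the limit, and every equilibrium generates a constant BR sequence.

\begin{assumption}\label{as:dd}
There is $\alpha\in[0,1)$ such that $\sum_{j\ne i}|\partial_jF_i(x)|\le\alpha\,\partial_iF_i(x)$ for all $i$ and all $x\in\R^n$. \hfill$\square$
\end{assumption}

To relate this to \cite{FS}, call \eqref{eq:game} a \emph{tracking problem} if $X=\R^n$ and $\theta_\nu=\frac12\|x^\nu-T_\nu(x^{-\nu})\|_2^2$ with $T\in C^2$. Then $T$ is the relaxed BR map at $p=0$. The contraction property in \cite[Assumption 1]{FS} reads
\begin{equation}\label{eq:contr}
\max_\nu w_\nu\|T_\nu(x^{-\nu})-T_\nu(y^{-\nu})\|\le\alpha\max_\nu w_\nu\|x^\nu-y^\nu\|\qquad\text{for all }x,y,
\end{equation}
for a given norm and weights $w_\nu>0$. For tracking problems, Assumption~\ref{as:dd} is exactly \eqref{eq:contr} with the maximum norm and unit weights. Other weights and the Euclidean norm are treated in Section~\ref{sec:disc}.

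We first describe BRs one variable at a time. With $e_i$ the $i$-th unit vector, define
\[
G_i(x)\triangleq\theta_{\nu(i)}(x+\tfrac12e_i)-\theta_{\nu(i)}(x-\tfrac12e_i)=\int_{-1/2}^{1/2}F_i(x+te_i)\,dt,\qquad \delta_i\triangleq\tfrac12\qquad(i\le m),
\]
and $G_i\triangleq F_i$, $\delta_i\triangleq0$ for $i>m$. Since $\partial_iG_i\ge\sigma$, the equation $G_i(x)+p_i=0$ has a unique solution in the variable $x_i$. We denote it by $\tau_i(x)$. It depends only on $p_i$ and on the $x_j$ with $j\ne i$.

\begin{lemma}\label{le:tau}
\begin{enumerate}[(i)]
\item The function $\tau_i$ is $C^1$ in $(x,p_i)$, and for fixed $x$ it takes every real value as $p_i$ varies. Under Assumption~\ref{as:dd}, $|\tau_i(x)-\tau_i(y)|\le\alpha\max_{j\ne i}|x_j-y_j|$.
\item Let $x,z\in\Omega$, let $x^\nu$ be a BR to $x^{-\nu}$, and let $\nu(i)=\nu$. If $x_i>z_i$, then $x_i\le\tau_i(x)+\delta_i$. If $x_i<z_i$, then $x_i\ge\tau_i(x)-\delta_i$. \hfill$\square$
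\end{enumerate}
\end{lemma}
\textit{Proof.} (i) The implicit function theorem gives smoothness and
\begin{equation}\label{eq:dtau}
\partial_j\tau_i=-\partial_jG_i/\partial_iG_i\qquad(j\ne i),
\end{equation}
with the right-hand side evaluated at $x_i=\tau_i(x)$. Any prescribed value of $\tau_i(x)$ is obtained by solving $G_i+p_i=0$ for $p_i$. The inequality in Assumption~\ref{as:dd} passes from $F_i$ to $G_i$ by integration, so $\sum_{j\ne i}|\partial_j\tau_i|\le\alpha$.

(ii) Let $x_i>z_i$. If $i\le m$, then $x-e_i$ is feasible. If $i>m$, then $-e_i$ is a feasible direction. In both cases optimality gives $G_i(x-\delta_ie_i)+p_i\le0$, that is, $x_i-\delta_i\le\tau_i(x)$. The case $x_i<z_i$ is symmetric. \hfill$\blacksquare$

\section{Best-response methods with linear prices}

Let $\kappa\triangleq\alpha$ if $m=n$, and $\kappa\triangleq\sqrt2\,\alpha$ if $m<n$. For $i\le m$ consider the boxes
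\begin{align*}
P_i&\triangleq[-1,0]^{i-1}\times\{0\}\times[-1,1]^{m-i}\times[-\tfrac1{\sqrt2},\tfrac1{\sqrt2}]^{n-m},\\
Q_i&\triangleq[-1,0]^{i-1}\times\{0\}\times\{0\}^{m-i}\times[-\tfrac1{\sqrt2},\tfrac1{\sqrt2}]^{n-m},
\end{align*}
and put $\overline\tau_i(z)\triangleq\max_{z+P_i}\tau_i$ and $\underline\tau_i(z)\triangleq\min_{z+Q_i}\tau_i$. Although $P_i$ may have diameter $2$, a point of $P_i$ and a point of $Q_i$ differ by at most $1$ in each of the first $m$ coordinates. Hence, under Assumption~\ref{as:dd},
\begin{equation}\label{eq:gap}
\underline\tau_i(z)\le\tau_i(z)\le\overline\tau_i(z)\le\underline\tau_i(z)+\kappa .
\end{equation}

\begin{theorem}\label{th:main}
Let Assumption~\ref{as:dd} hold with $\kappa<1$.
\begin{enumerate}[(i)]
\item If $z\in\Omega$ and $p$ satisfy
\begin{equation}\label{eq:cert}
z_i-\tfrac12<\underline\tau_i(z)\le\overline\tau_i(z)<z_i+\tfrac12\quad(i\le m),\qquad \tau_i(z)=z_i\quad(i>m),
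\end{equation}
then $p$ stabilizes $z$, and the integer variables settle after finitely many rounds. If $m=n$, every BR sequence reaches $z$ within $2n\|x^0-z\|_\infty$ rounds and stays there.
\item For every $z\in\Omega$ some $p$ satisfies \eqref{eq:cert}. Thus the MI-NEP is stabilizable.
\item Let $X=\R^n$ and $p=0$. There is $z\in\R^n$ such that, if the restrictions $x_i\in\Z$ are replaced by $x_i\in z_i+\Z$ for $i\le m$, every BR sequence converges to $z$. \hfill$\square$
\end{enumerate}
\end{theorem}
\textit{Proof.} (i) Translate the variables so that $z=0$. Choose $\xi\in(0,\frac12]$ with $\overline\tau_i(0)\le\frac12-\xi$ and $\underline\tau_i(0)\ge-\frac12+\xi$ for all $i\le m$. Choose $\varepsilon>0$ with $1/\varepsilon\in\Z$ and $(2m+1)\varepsilon<\xi$. For $i\le m$ and integers $\ell\ge1$, define
\[
v_i(0)\triangleq0,\qquad v_i(-\ell)\triangleq\ell+i\varepsilon,\qquad v_i(\ell)\triangleq\ell+(2m+1-i)\varepsilon .
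\]
For $i>m$ let $v_i(t)\triangleq\sqrt2\,|t|$. Finally, let $V(x)\triangleq\max_iv_i(x_i)$.

Suppose that $x\in\Omega$, that $x^\nu$ is a BR to $x^{-\nu}$, and that $x_i\ne0$ for some $i$ with $\nu(i)=\nu$. With $W\triangleq\max_{j\ne i}v_j(x_j)$, we claim that
\begin{equation}\label{eq:claim}
v_i(x_i)\le W-\varepsilon\quad\text{if }i\le m,\qquad v_i(x_i)\le\kappa W\quad\text{if }i>m .
\end{equation}
For $i>m$, Lemma~\ref{le:tau} and $\tau_i(0)=0$ give $|x_i|\le|\tau_i(x)|\le\alpha W$, as required.

Let $i\le m$ and $\ell=|x_i|$, and suppose that $W<v_i(x_i)+\varepsilon$. Then $\sqrt2|x_j|<\ell+\xi$ for $j>m$. Moreover, $v_j(x_j)\le v_i(x_i)$ for $j\le m$, because these values are multiples of $\varepsilon$. There are two cases.
\begin{itemize}
\item If $x_i=\ell$, then $x_j\in[-\ell,\ell-1]$ for $j<i$, and $|x_j|\le\ell$ for $i<j\le m$. Apart from coordinate $i$, the point $x$ is thus within maximum-norm distance $\ell-1+\xi$ of $P_i$. Hence
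\[
\tau_i(x)\le\tfrac12-\xi+\alpha(\ell-1+\xi)<\ell-\tfrac12 .
\]
\item If $x_i=-\ell$, then $x_j\in[-\ell,\ell-1]$ for $j<i$, and $|x_j|\le\ell-1$ for $i<j\le m$. Apart from coordinate $i$, the point $x$ is within distance $\ell-1+\xi$ of $Q_i$. Hence
\[
\tau_i(x)\ge-\tfrac12+\xi-\alpha(\ell-1+\xi)>-\ell+\tfrac12 .
\]
\end{itemize}
Both conclusions contradict Lemma~\ref{le:tau}.(ii), which proves \eqref{eq:claim}.

Let $\psi(t)\triangleq\max\{t-\varepsilon,\kappa t\}$. This function is nondecreasing, satisfies $\psi(t)<t$ for $t>0$, and its iterates tend to $0$. For $\nu\in\mathcal J^k$, apply \eqref{eq:claim} to $x=(x^{k+1,\nu},x^{k,-\nu})$. Every variable of player $\nu$ satisfies $v_i(x_i)\le\psi(V(x))$. So either $V(x)=0$ or the maximum defining $V(x)$ is attained at a variable of another player. In both cases $V(x)\le V(x^k)$, and therefore every updated variable satisfies $v_i(x_i^{k+1})\le\psi(V(x^k))$.

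It follows that $V(x^k)$ never increases, and that a round starting with value $t$ ends with value at most $\psi(t)$. Hence $V(x^k)\to0$, and the integer variables vanish once $V(x^k)<1$. If $m=n$, then $V$ has at most $2n\|x^0\|_\infty$ positive values not exceeding $V(x^0)$. This bounds the number of rounds.

(ii) Define $\Psi_i(z)\triangleq\frac12(\overline\tau_i(z)+\underline\tau_i(z))$ for $i\le m$, and $\Psi_i(z)\triangleq\tau_i(z)$ for $i>m$. By \eqref{eq:gap} and $\kappa<1$, the equation $\Psi(z)=z$ implies \eqref{eq:cert}. For fixed $z$, the number $\Psi_i(z)$ is a continuous function of $p_i$ alone, and it stays within $\kappa/2$ of $\tau_i(z)$. By Lemma~\ref{le:tau}.(i), it equals $z_i$ for some $p_i$.

(iii) Maxima, minima and averages preserve Lipschitz constants. Hence $\Psi$ is a contraction of $(\R^n,\|\cdot\|_\infty)$ with modulus $\alpha$. Let $z$ be its fixed point for $p=0$, and apply (i) in the variables $x-z$. \hfill$\blacksquare$

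\medskip
At each distance $\ell$ from the target, the proof removes the upward deviations in the order $1,\dots,m$, and then the downward deviations in the order $m,\dots,1$. A variable that needs a large margin on one side therefore needs only a small one on the other, and a single price provides both.

For $p=0$, condition \eqref{eq:cert} is a sufficient condition for existence, uniqueness and global convergence in the original problem. The condition in \cite[Proposition 1]{FS} asks that a ball around the relaxed equilibrium contain only one choice of the integer variables. For tracking problems with scalar integer players and unit weights, the radius supplied by \cite{FS} is $1/(2-2\alpha)$, so that condition forces $\alpha<1/2$. For such problems, \eqref{eq:cert} holds on a nonempty open set of linear cost terms for every $\alpha<1$.

\begin{example}
Let $x_1,x_2\in\Z$, $\theta_1=x_1^2+2\alpha x_1x_2$ and $\theta_2=x_2^2-2\alpha x_1x_2$, with $\frac12<\alpha<1$. These are the costs of \cite[Example 1]{FS}. Without prices, BRs cycle through the four points $(\pm1,\pm1)$. For $z=0$, condition \eqref{eq:cert} becomes
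\[
2\alpha-1<p_1<1,\qquad 2\alpha-1<-p_2<1 ,
\]
and any such prices make the origin globally attracting. Alternatively, one may keep $p=0$ and move the grid to the fixed point of $\Psi$, namely $z=\frac{\alpha}{2(1+\alpha^2)}(1+\alpha,\,\alpha-1)$. Thus the grid through the relaxed equilibrium fails, while a misaligned grid succeeds. \hfill$\square$
\end{example}

The next example shows that neither threshold in Theorem~\ref{th:main} can be improved, even if the target may be chosen freely.

\begin{example}\label{ex:sharp}
Let $X=\R^2$, $x_1\in\Z$, $\theta_1=\frac12(x_1-ax_2)^2$ and $\theta_2=\frac12(x_2-bx_1)^2$.

If $x_2\in\Z$ and $a=b=1$, which corresponds to $\alpha=1$, then for every $p$ the equilibrium set is invariant under translation by $(1,1)$. It is never a singleton.

Now let $\frac12\le ab<1$, and suppose either that $x_2$ is continuous, or that $x_2\in\Z$ and $b=1$. For every $p$ there is a constant $d$ such that $bx_1+d$ is a BR to each $x_1\in\Z$. The point $(x_1,bx_1+d)$ is an equilibrium whenever
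\[
|(1-ab)x_1-ad+p_1|\le\tfrac12 .
\]
This defines a closed interval of length at least $2$, so there are at least two equilibria for every $p$. Taking $x_2$ continuous and $a=b=1/\sqrt2$ gives $\alpha=1/\sqrt2$.

For these costs a translation of the grid is equivalent to a change of prices, so item (iii) is sharp as well. \hfill$\square$
\end{example}

\section{Discussion on Assumption \ref{as:dd}}\label{sec:disc}

Property \eqref{eq:contr} allows any weights and any norm. These choices do not affect convergence in the continuous problem, but they do affect stabilizability. We examine them in turn.

\subsection{On the weights and the granularity of the variables}

Changing the step size of an integer variable amounts to changing its weight. To obtain a criterion that survives such changes, we use the sign pattern of 2-groups partitionable problems \cite[Definition 4.1]{Sag16} and replace Assumption~\ref{as:dd} by the following.

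\begin{assumption}\label{as:two}
There are signs $s_i\in\{\pm1\}$ and a nonnegative $n\times n$ matrix $A$ with zero diagonal such that $0\le-s_is_j\,\partial_jF_i(x)\le A_{ij}\,\partial_iF_i(x)$ for all $i\ne j$ and all $x\in\R^n$. \hfill$\square$
\end{assumption}

The spectral radius $\rho(A)$ is the infimum of the weighted moduli $\max_i\sum_jw_iA_{ij}/w_j$ over $w>0$. It is unchanged when the variables are rescaled, and the entries of $A$ may be arbitrarily large. For a square matrix $B$ and a linear order $\prec$ of its indices, define
\[
B^\prec_{ij}\triangleq 2B_{ij}\ \text{ if } j\preceq i,\qquad B^\prec_{ij}\triangleq B_{ij}\ \text{ otherwise}.
\]

\begin{theorem}\label{th:weights}
Under Assumption~\ref{as:two}, the MI-NEP is stabilizable in each of the following cases:
\begin{enumerate}[(i)]
\item $\rho(A^\prec)<1$ for some order $\prec$;
\item the graph with edges $\{i,j\}$, $A_{ij}>0$, is bipartite, and $\rho(A)<1/\sqrt2$;
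\item $\rho(A)<2/3$. \hfill$\square$
\end{enumerate}
\end{theorem}

The proof rests on the following statement, which is proved in the Appendix. In the language of chip-firing on M-matrices \cite{GK}, it splits the all-ones vector $\one$ into two real superstable configurations.

\begin{proposition}\label{pr:split}
Let $B$ be a nonnegative $m\times m$ matrix, with arbitrary diagonal, such that $\rho(B^\prec)<1$ for some order. Then there is $y\in(0,1)^m$ such that each of the systems $u\le Bu+y$ and $u\le Bu+\one-y$ has only the solution $u=0$ in $\Z^m_+$. \hfill$\square$
\end{proposition}

\noindent\textit{Proof of Theorem~\ref{th:weights}.} (i) After translating and reflecting variables, we may suppose that $z=0$ and that all $s_i=1$. Note that $\rho(A)\le\rho(A^\prec)<1$. Let $D$ and $C$ index the integer and the continuous variables, and set
\[
B\triangleq A_{DD}+A_{DC}(I-A_{CC})^{-1}A_{CD}.
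\]
Let $\widehat B$ be formed in the same way from $A^\prec$. If $w>0$ satisfies $A^\prec w<w$, then $\widehat Bw_D<w_D$, so $\rho(\widehat B)<1$. The entry $B_{ij}$ is the sum of the products $A_{ii_1}A_{i_1i_2}\cdots A_{i_rj}$ over $r\ge0$ and $i_1,\dots,i_r\in C$. If $j\preceq i$, at least one factor of each product is doubled in $A^\prec$. Hence $B^\prec\le\widehat B$, and Proposition~\ref{pr:split} provides a vector $y_D$. Extend it by $y_C=0$, and choose prices such that $\tau_i(0)=y_i-\delta_i$ for all $i$.

By \eqref{eq:dtau} and Assumption~\ref{as:two}, $0\le\partial_j\tau_i\le A_{ij}$. Write $[\cdot]_+$ for the positive part. If $x^\nu$ is a BR to $x^{-\nu}$, then Lemma~\ref{le:tau}.(ii) gives
\begin{equation}\label{eq:sub}
[x_i]_+\le(A[x]_+)_i+y_i\qquad\text{whenever }\nu(i)=\nu .
\end{equation}

Consider a BR sequence. Let $w=(I-A)^{-1}\one$, and choose $\lambda\ge1$ with $[x^0]_+\le\lambda w$. This bound persists. Otherwise, at a first violation, some point $x=(x^{k+1,\nu},x^{k,-\nu})$ would have $\lambda'\triangleq\max_i[x_i]_+/w_i>\lambda$, with the maximum attained at a variable $i$ of player $\nu$. Then \eqref{eq:sub} would give $\lambda'w_i\le\lambda'(w_i-1)+1$, which is impossible since $\lambda'>1$.

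The componentwise limit $u\triangleq\limsup_k[x^k]_+$ is therefore finite, and $u_D$ is integer. Every player updates infinitely often, so \eqref{eq:sub} yields $u\le Au+y$. It follows that $u_C\le(I-A_{CC})^{-1}A_{CD}u_D$ and $u_D\le Bu_D+y_D$. Hence $u=0$. The same argument applies to $[-x^k]_+$, with $\one-y_D$ in place of $y_D$. Thus $x^k\to0$.

(ii) Order one side of the bipartition before the other. Then $A^\prec$ is diagonally similar to $\sqrt2A$, and (i) applies.

(iii) We construct an order one index at a time. We keep a set $U$ of unplaced indices and a matrix $M$ with $\rho(M)<1$. Its entries are $M_{ij}=\frac32A_{ij}$ for $i,j\in U$, and $M_{ij}=A^\prec_{ij}$ for all other pairs, whose relative order has already been decided. Initially $U$ contains all indices.

Take $i\in U$ and place it either before or after all other elements of $U$. For $j\in U\setminus\{i\}$, the pair $(M_{ij},M_{ji})$ becomes $(A_{ij},2A_{ji})$ or $(2A_{ij},A_{ji})$, respectively. The submatrix $M'$ obtained by deleting index $i$ does not change. Let $\Gamma=(I-M')^{-1}\ge0$. By the Schur complement criterion for M-matrices, $\rho(M)<1$ is equivalent to
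\[
\sum_{j,l\ne i}M_{ij}\Gamma_{jl}M_{li}<1 .
\]
Average this sum over the two placements. If $j,l\in U$, the factor $M_{ij}M_{li}$ changes from $\frac94A_{ij}A_{li}$ to $2A_{ij}A_{li}$. Every other term keeps its value on average. So one of the two placements preserves $\rho(M)<1$. At the end $M=A^\prec$, and (i) applies. \hfill$\blacksquare$

\medskip
Case (ii) includes two-player problems with any number of variables, provided that each cost is separable in the player's own variables. Its constant is sharp even for integer problems: Example~\ref{ex:sharp} with $a=\frac12$, $b=1$ and $x_2\in\Z$ has $\rho(A)=1/\sqrt2$. For general graphs we obtain only that the threshold lies in $[2/3,1/\sqrt2]$.

\subsection{On the norm}

Rounding at most doubles the distance from a grid point. This bound, familiar from the study of limit cycles in digital filters \cite{CMP}, shows that the marginal-cost prices $p=-F(z)$ stabilize tracking problems with $\alpha<1/2$. For the Euclidean norm, which is the one used in \cite[Section 4]{FS}, no other prices give a larger constant.

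\begin{theorem}\label{th:euclid}
Consider tracking problems that satisfy \eqref{eq:contr} with the Euclidean norm.
\begin{enumerate}[(i)]
\item If $\alpha<1/2$, then $p=-F(z)$ stabilizes $z$, for every $z\in\Omega$.
\item For every $\alpha\in(\frac12,1)$ there is such a problem with two players, unit weights and $m=n$, whose relaxed equilibrium is the origin, and in which no price vector makes the origin the unique equilibrium. \hfill$\square$
\end{enumerate}
\end{theorem}
\textit{Proof.} (i) Each component $\widehat x_i$ of a BR to $x$ is a point of $\Omega_i$ nearest to $z_i+T_i(x)-T_i(z)$. Hence $|\widehat x_i-z_i|\le2|T_i(x)-T_i(z)|$. The quantity $\max_\nu w_\nu\|x^{k,\nu}-z^\nu\|_2$ thus never increases, and each round multiplies it by at most $2\alpha$.

(ii) We adapt a construction of unsatisfiable linear CNF formulas, see \cite{Sch}. Choose $\lambda\in(\frac12,\alpha)$, an integer $r\ge2$ with $\lambda\sqrt{(r+1)/(r-1)}<\alpha$, and a prime $q>2r4^r$. Index the $n=2rq$ variables by the pairs $(t,j)\in\{1,\dots,2r\}\times\mathbb F_q$. Player 1 owns those with $t\le r$, and player 2 owns the others. For $a,b\in\mathbb F_q$ consider the line $\{(t,at+b):1\le t\le2r\}$. Any two of these $q^2$ lines share at most one point.

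For each line draw a vector in $\{0,\pm1\}^n$ with exactly that support and independent uniform signs. Let $\mathcal C$ be the resulting family. The probability that some $s\in\{\pm1\}^n$ agrees with no $c\in\mathcal C$ on the whole support of $c$ is at most
\[
2^{2rq}(1-4^{-r})^{q^2}\le2^{2rq}\exp(-q^24^{-r})<1 .
\]
Fix a family for which no such $s$ exists.

For distinct $c,\tilde c\in\mathcal C$ and $\nu\in\{1,2\}$, the blocks satisfy $\|c^\nu\|_2^2=r$ and $2r-2\le\|c^\nu-\tilde c^\nu\|_2^2\le2r+2$. The assignments
\[
T_\nu(0)=0,\qquad T_\nu(c^{-\nu})=\lambda c^\nu\quad(c\in\mathcal C)
\]
are therefore well defined and have Lipschitz constant smaller than $\alpha$. By Kirszbraun's theorem \cite{Kir}, a Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant. Mollify such an extension, and restore the finitely many prescribed values by adding multiples of fixed smooth bump functions with disjoint supports. For a sufficiently fine mollification the Lipschitz constant remains below $\alpha$. This defines the tracking problem.

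Suppose that the origin is an equilibrium for $p$. Then $\|p\|_\infty\le\frac12$. By the choice of $\mathcal C$, some $c\in\mathcal C$ satisfies $c_ip_i\le0$ for all $i$. If $c_i=\pm1$, then $c_i(\lambda c_i-p_i)\in(\frac12,\frac32)$. If $c_i=0$, then $|\lambda c_i-p_i|\le\frac12$. In both cases $c_i$ is an integer nearest to $T_i(c)-p_i$. Hence $c$ is a second equilibrium. \hfill$\blacksquare$

\section{Practical usage of the prices}\label{sec:usage}

For general costs, evaluating $\overline\tau_i$ and $\underline\tau_i$ requires global optimization over a box. For quadratic costs, let $H$ be the constant Jacobian of $F$. Then $G_i=F_i$ and $\tau_i$ is affine, so the equation $\Psi(z)=z$ from the proof of Theorem~\ref{th:main} has the explicit solution
\[
p_i=-F_i(z)+\frac12\sum_{j<i}H_{ij}+\frac12\sum_{i<j\le m}|H_{ij}|\quad(i\le m),\qquad p_i=-F_i(z)\quad(i>m).
\]
The correction to the marginal-cost price does not depend on the target. It does, however, treat identical players differently, as do the binary-action contracts in \cite{Winter}. The next result quantifies how much discrimination is needed.

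\begin{proposition}
Consider tracking problems with $m=n$ that satisfy Assumption~\ref{as:dd}, and let $L\ge1$ be an integer.
\begin{enumerate}[(i)]
\item If $\alpha<L/(L+1)$, every $z\in\Omega$ is stabilized by some $p=-F(z)+r$ in which the entries of $r$ take at most $L$ values.
\item Let $N=n$ and $T_i(x)=\frac{\alpha}{N-1}\sum_{j\ne i}x_j$. If $p$ stabilizes the origin and $g\ge1$ players share a price, then $\alpha(N+g-2)<N-1$. In particular, if $\alpha>L/(L+1)$, then $L$ values do not suffice for large $N$. \hfill$\square$
\end{enumerate}
\end{proposition}
\textit{Proof.} (i) Here $\tau_i(x)=z_i+T_i(x)-T_i(z)-r_i$. By \eqref{eq:gap}, the values $r_i$ satisfying \eqref{eq:cert} form an open subinterval of $[-\frac12,\frac12]$ of length at least $1-\alpha>1/(L+1)$. It contains one of the points $-\frac12+l/(L+1)$, $1\le l\le L$.

(ii) Since the origin is an equilibrium, $\|p\|_\infty\le\frac12$. Let $\pi$ be the shared price, $S=\{i:p_i\le\pi\}$ and $S'=\{i:p_i\ge\pi\}$, so that $|S|+|S'|\ge N+g$. If the asserted inequality fails, then
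\[
\alpha\frac{|S|-1}{N-1}-\pi\ge\frac12\qquad\text{or}\qquad\alpha\frac{|S'|-1}{N-1}+\pi\ge\frac12 .
\]
In the first case, let $\one_S$ be the indicator vector of $S$. For $x\ge\one_S$ we have $\tau_i(x)\ge\frac12$ on $S$ and $\tau_i(x)\ge-\frac12$ elsewhere. A sequence that starts at $\one_S$ and always takes the largest BR thus stays above $\one_S$, a contradiction. The second case is symmetric. For the last assertion, note that $F(0)=0$ and that $L$ values force $g\ge N/L$ for some price. \hfill$\blacksquare$

\section{Conclusion}

Fixed linear prices remove cycling, nonexistence and multiplicity from contractive MI-NEPs up to sharp thresholds. These are $1$ for diagonally dominant integer problems, $1/\sqrt2$ for their mixed-integer counterparts, and $1/2$ for Euclidean block contractions. With arbitrary weights, the threshold for 2-groups partitionable problems is $1/\sqrt2$ on bipartite graphs.

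We have not closed the gap between $2/3$ and $1/\sqrt2$ on general graphs, nor determined the threshold when both the weights and the signs are arbitrary. All our results concern box constraints. Their extension to polyhedral sets, such as the storage constraints in the building model of \cite{FS}, also remains open.

\section*{Appendix}

We prove Proposition~\ref{pr:split} through a stronger statement that is suited to induction. Relabel the indices so that $\prec$ is the natural order. For $y\in[0,1]^m$ and $h\in\R^m_+$, let
\[
\mathcal U_B(y,h)\triangleq\{u\in\Z^m_+:\ u_i<(Bu+y+h)_i\ \text{ whenever }u_i>0\}.
\]

\begin{lemma}\label{le:Y}
Let $B\ge0$ and $\rho(B^\prec)<1$. There is a componentwise nondecreasing map $Y:\R^m\to\Z^m$ such that:
\begin{enumerate}[(a)]
\item $Y(b)-(I-B^\prec)^{-1}b$ is bounded on $\R^m$;
\item for every $b\in\R^m$ there is $y\in[0,1]^m$ such that, for all $h\ge0$,
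\begin{align*}
u\in\mathcal U_B(y,h)\ &\Longrightarrow\ u\le Y(b+h)-Y(b),\\
u\in\mathcal U_B(\one-y,h)\ &\Longrightarrow\ u\le Y(b)-Y(b-h).
\end{align*}
\end{enumerate}
\hfill$\square$
\end{lemma}
\textit{Proof.} We use induction on the dimension, the case $m=0$ being trivial. Write a matrix of size $m+1$ satisfying the hypothesis as
\[
B'=\begin{pmatrix}B&a\\c^\top&d\end{pmatrix},\qquad (B')^\prec=\begin{pmatrix}B^\prec&a\\2c^\top&2d\end{pmatrix},
\]
and let $Y$ be the map for $B$. Put $\Gamma=(I-B^\prec)^{-1}$ and $f=d+c^\top\Gamma a$. The Schur complement criterion gives $2f<1$. Below, all $O(1)$ terms are bounded uniformly in all arguments.

\emph{Construction.} For $b\in\R^m$ and $k\in\Z$, let
\[
\Phi_b(k)\triangleq c^\top Y(b+ka)+dk=fk+c^\top\Gamma b+O(1).
\]
This function is nondecreasing in $b$ and in $k$. With $j$ ranging over the integers, define
\[
g^+_b(k)\triangleq\min_{j\ge k}\,\bigl(j-\Phi_b(j)\bigr),\qquad g^-_b(k)\triangleq\max_{j\le k}\,\bigl(j-\Phi_b(j-1)\bigr).
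\]
Both extrema are attained, since $f<1$. Both functions are nonincreasing in $b$ and equal $(1-f)k-c^\top\Gamma b+O(1)$. They also satisfy
\begin{equation}\label{eq:incr}
0\le g^\pm_b(k+1)-g^\pm_b(k)\le1 ,
\end{equation}
where the upper bound follows by shifting $j$ by one and using the monotonicity of $\Phi_b$. For $\zeta\in\R$, set
\[
t_b(k)\triangleq g^+_b(k)+g^-_b(k)-k,\qquad K(b,\zeta)\triangleq\max\{k\in\Z:t_b(k)\le\zeta\}.
\]
Since $t_b(k)=(1-2f)k-2c^\top\Gamma b+O(1)$, the integer $K(b,\zeta)$ is well defined. It is nondecreasing in $(b,\zeta)$ and equals $(\zeta+2c^\top\Gamma b)/(1-2f)+O(1)$. The map
\[
Y'(b,\zeta)\triangleq\bigl(Y(b+K(b,\zeta)a),\,K(b,\zeta)\bigr)
\]
is therefore nondecreasing, and $(I-(B')^\prec)Y'(b,\zeta)=(b,\zeta)+O(1)$. This proves (a).

\emph{Choice of the vector in (b).} Fix $(b,\zeta)$, and let $k_0=K(b,\zeta)$ and $\varphi=\Phi_b(k_0)$. Then $t_b(k_0)\le\zeta<t_b(k_0+1)$. The two increments in \eqref{eq:incr} at $k_0$ thus sum to more than $1$, so both are positive. By the definitions of $g^\pm_b$, this forces
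\begin{equation}\label{eq:touch}
g^+_b(k_0)=k_0-\varphi,\qquad g^-_b(k_0+1)=k_0+1-\varphi .
\end{equation}
From \eqref{eq:incr} and \eqref{eq:touch} we get $t_b(k_0)\ge k_0-2\varphi$ and $t_b(k_0+1)\le k_0+1-2\varphi$. Hence
\[
\eta\triangleq\zeta-k_0+2\varphi\in[0,1).
\]
Let $y$ be the vector that the induction hypothesis associates with $b+k_0a$, and put $y'=(y,\eta)$. Fix $(h,\chi)\in\R^m_+\times\R_+$.

\emph{First implication.} Let $(u,r)\in\mathcal U_{B'}(y',(h,\chi))$ and $k=k_0+r$. Then $u\in\mathcal U_B(y,h+ra)$, so
\[
u\le Y(b+h+ka)-Y(b+k_0a).
\]
Since $Y$ is nondecreasing, it suffices to show that $K(b+h,\zeta+\chi)\ge k$. For $r=0$ this follows from the monotonicity of $K$. For $r>0$ we have
\[
r<c^\top u+dr+\eta+\chi\le\Phi_{b+h}(k)-\varphi+\eta+\chi,
\]
and therefore $g^+_{b+h}(k)\le k-\Phi_{b+h}(k)<\zeta+\chi+\varphi$. Since $k\ge k_0+1$, relations \eqref{eq:incr} and \eqref{eq:touch} give $g^-_{b+h}(k)-k\le g^-_b(k)-k\le-\varphi$. Adding the two bounds yields $t_{b+h}(k)<\zeta+\chi$, as required.

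\emph{Second implication.} Let $(u,r)\in\mathcal U_{B'}(\one-y',(h,\chi))$. Then $u\in\mathcal U_B(\one-y,h+ra)$, so
\[
u\le Y(b+k_0a)-Y(b-h+(k_0-r)a).
\]
It suffices to show that $k\triangleq K(b-h,\zeta-\chi)$ is at most $k_0-r$. Monotonicity gives $k\le k_0$. Suppose that $k>k_0-r$. Then $r>0$, and
\[
r<c^\top u+dr+1-\eta+\chi\le\varphi-\Phi_{b-h}(k_0-r)+1-\eta+\chi .
\]
Consequently $g^-_{b-h}(k)\ge k_0-r+1-\Phi_{b-h}(k_0-r)>\zeta-\chi+\varphi$. Since $k\le k_0$, relations \eqref{eq:incr} and \eqref{eq:touch} give $g^+_{b-h}(k)-k\ge g^+_b(k)-k\ge-\varphi$. Adding the two bounds yields $t_{b-h}(k)>\zeta-\chi$, which contradicts the definition of $k$. \hfill$\blacksquare$

\medskip
\noindent\textit{Proof of Proposition~\ref{pr:split}.} If $B=0$, any $y\in(0,1)^m$ works. Otherwise, let $\mu$ be the smallest positive entry of $B$, and choose $\lambda>1$ with $\lambda\rho(B^\prec)<1$. Lemma~\ref{le:Y}, applied to $\lambda B$ with $h=0$, gives $\bar y\in[0,1]^m$ such that
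\[
\mathcal U_{\lambda B}(\bar y,0)=\mathcal U_{\lambda B}(\one-\bar y,0)=\{0\}.
\]
Choose $y\in(0,1)^m$ with $\|y-\bar y\|_\infty<(\lambda-1)\mu$. Let $u\in\Z^m_+$ satisfy $u\le Bu+y$. If $u_i>0$, then $(Bu)_i>0$ because $y_i<1$. Hence $(Bu)_i\ge\mu$, and so $u_i<\lambda(Bu)_i+\bar y_i$. Thus $u\in\mathcal U_{\lambda B}(\bar y,0)$, that is, $u=0$. The argument for $\one-y$ is identical. \hfill$\blacksquare$

\end{document}
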